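# Density estimation at the origin from sums with multiplicative measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe copies of $Y=X_1\eta_1+\dots+X_d\eta_d$, where the nonnegative vector $X$ has an unknown joint density $f_X$ and the errors $\eta_j$ have known distributions. For $d\ge2$ the law of $Y$ does not determine $f_X$ at any nonzero point. Apart from one critical value of the smoothness, we characterize when it determines $f_X(0)$, and in that case we find the minimax rate, including logarithmic factors. Two obstructions appear that are absent for $d=1$: a smoothness threshold and an arithmetic condition on the errors. For example, let $f_X$ be $\beta$–Hölder and let the error density be proportional to $x^{-p}e^{-x}$, $0<p<1$. Then $f_X(0)$ is identifiable if and only if $\beta>(d-1)p$ and $p$ is not a fraction with denominator at most $d$. The minimax rate is then $n^{-(\beta-(d-1)p)/(2\beta+d-(d-2)p)}$.

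## 1. Introduction

**Problem formulation and background.** Let $d\ge2$, and let $X=(X_1,\dots,X_d)$ have an unknown density $f_X$ on $\mathbb R_+^d=[0,\infty)^d$. The coordinates may be dependent. Each of them is multiplied by an error, and only the total is recorded. The data are thus independent copies $Y_1,\dots,Y_n$ of
$$Y=X_1\eta_1+\dots+X_d\eta_d. \tag{1.1}$$
The errors $\eta_j$ are positive, have known distributions, and are independent of each other and of $X$. Realized variance in a stochastic volatility model has this form, with $\chi^2_1$ errors. So does a total of several entries masked by multiplicative noise. We wish to estimate $f_X(0)$, the constant in the joint lower tail $\mathbb P(\max_jX_j\le h)\sim f_X(0)h^d$.

For $d=1$, Belomestny and Goldenshluger [1] discovered that the origin is an exceptional point. Elsewhere, accuracy is limited by the decay of the Mellin transform of the error density $g$, and may be only logarithmic. At the origin this decay plays no role, under mild side conditions. If $g(x)\asymp x^{-p}\ln^q(1/x)$ near zero, $0\le p<1$, then the minimax rate over a $\beta$–Hölder class is
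$$\big[(\ln n)^{r}/n\big]^{\beta/(2\beta+1+p)},\qquad r=q+\mathbf 1\{p=0\}. \tag{1.2}$$
Later work treats global risks [4], linear functionals [5] and unknown error distributions [6]. Brenner Miguel [3] studies the multivariate problem in which all $d$ products $X_j\eta_j$ are observed.

Sums have been studied under assumptions that restore identifiability. Linton and Whang [7] and Meister [8] use independent, identically distributed components. In random coefficient regression [2] the multipliers are observed. Panaretos [9] studies tomography with unobserved directions, but each datum there is a whole projection. Model (1.1) has none of these features: a function of $d$ variables is mapped to a function of one variable.

Does the origin remain accessible after such a loss of information? If so, do the indices $p$ and $q$ still tell the whole story? We know of no earlier work on these questions.

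For a class $\Sigma$ of densities, write
$$\mathcal R_n[\hat f;\Sigma]=\sup_{f_X\in\Sigma}\big[\mathbb E_{f_X}|\hat f(0)-f_X(0)|^2\big]^{1/2},\qquad \mathcal R_n^*[\Sigma]=\inf_{\hat f}\mathcal R_n[\hat f;\Sigma].$$

**Main contributions.** The origin is the only point at which $f_X$ can be identifiable, and there are two obstructions to identifiability there.

The first is arithmetic. Each error has a set of exponents, read off from the poles of its Mellin transform. If exponents of the different errors add up to zero in a nontrivial way, then $f_X(0)$ may be lost, however smooth $f_X$ is. This happens for $X_1Z_1^2+X_2Z_2^2$ with standard normal $Z_j$. It does not happen for $X_1U_1^2+X_2U_2^2$ with $U_j$ uniform on $[0,1]$, although both error densities are of order $x^{-1/2}$ at zero.

The second is a loss of smoothness. Let $p_1\le\dots\le p_d$ be the indices of the errors, and put $P=p_2+\dots+p_d$. For $\beta<P$ the value $f_X(0)$ is not identifiable. For $\beta>P$, and without the arithmetic obstruction, the minimax rate is a power of $\ln n$ times
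$$n^{-(\beta-P)/[2(\beta-P)+\sum_j(1+p_j)]}.$$
Comparison with (1.2) shows that summation costs exactly $P$ derivatives. We also determine the power of $\ln n$.

The estimator applies Richardson extrapolation, a classical method of bias reduction (cf. [10]), to the empirical Laplace transform. The negative results use commutativity of convolution, much as the cross relations of blind channel identification do [13]. Their main new ingredient is a construction that replaces a narrow bump at the origin by a function spread along a face of the orthant. This function has exactly the same effect on $Y$ and the same value at zero, but its Hölder norm can be far smaller.

**Organization of the paper.** Section 2 contains notation and assumptions. Section 3 treats identifiability of $f_X(0)$, and Section 4 its estimation. The theorems are proved in Section 5 and the lemmas in Section 6.

## 2. Preliminaries

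**Expansions and transforms.** We say that a function $u$ on $(0,\infty)$ has an *expansion at zero* if there are polynomials $Q_\rho$, $\rho\in\mathbb R$, such that for every $M$
$$u(h)=\sum_{\rho\le M}h^\rho Q_\rho(\ln(1/h))+O(h^M),\qquad h\to0,$$
with finitely many nonzero terms in the sum. The numbers $\rho$ with $Q_\rho\ne0$ are the *exponents*. An expansion at infinity is an expansion of $u(1/h)$ at zero. The following assumption is in force throughout.

**[A1]** Each $\eta_j$ has finite moments of all positive orders, and its distribution function has an expansion at zero.

This covers the beta, gamma, half–normal and lognormal distributions, products of uniform variables, and constants. Nothing is assumed about zeros or decay of Mellin transforms.

The Mellin transform of $u$ is $\widetilde u(z)=\int_0^\infty h^{z-1}u(h)\,dh$. Put
$$\widetilde g_j(z)=\mathbb E\eta_j^{z-1},\qquad \Lambda_j(x)=\mathbb Ee^{-x\eta_j},\qquad S_j(h)=\mathbb E\frac1{\eta_j+h}=\int_0^\infty e^{-hx}\Lambda_j(x)\,dx .$$
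The next lemma is a standard application of Mellin asymptotics; see [12].

**Lemma 1.**

(i) $\Lambda_j$ has an expansion at infinity.

(ii) $\widetilde g_j$ extends meromorphically to $\mathbb C$, and $\widetilde S_j(z)=\pi\widetilde g_j(z)/\sin\pi z$. The function $S_j$ has expansions at zero and at infinity, which may be differentiated termwise any number of times.

(iii) Let $\mathcal I_j$ be the set of exponents of $S_j$ at zero, $Q_{j,\rho}$ the corresponding polynomials, and $k_j(\rho)=\deg Q_{j,\rho}$. Then $\rho\in\mathcal I_j$ if and only if $\rho>-1$ and $\widetilde S_j$ has a pole at $-\rho$. The order of this pole is $k_j(\rho)+1$. Moreover, $\min\mathcal I_j\le0$.

Set $p_j=-\min\mathcal I_j\in[0,1)$ and $r_j=k_j(-p_j)$, so that
$$S_j(h)\asymp h^{-p_j}\ln^{r_j}(e/h),\qquad 0<h\le1. \tag{2.1}$$
For an error density as in (1.2), these indices are $p$ and $r$. If $\mathbb E\eta_j^{-1}<\infty$, both are zero. We number the errors so that $(p_1,r_1)$ is the lexicographically smallest pair, and put
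$$P=p_2+\dots+p_d,\qquad R=r_2+\dots+r_d .$$

For an integrable function $f$ on $\mathbb R_+^d$ define
$$\Psi f(h)=\int_{\mathbb R_+^d}f(hx)\prod_{j=1}^d\Lambda_j(x_j)\,dx,\qquad h>0.$$
Then $\Psi f_X(h)=h^{-d}\,\mathbb Ee^{-Y/h}$, so $\Psi f_X$ and the law of $Y$ determine each other. For $e_s(x)=e^{-\langle s,x\rangle}$, $s\in(0,\infty)^d$, we have
$$\Psi e_s(h)=S_1(s_1h)\cdots S_d(s_dh). \tag{2.2}$$

**The functional class.** Let $\beta>0$, and let $\ell$ be the largest integer strictly below $\beta$. For $u$ on $\mathbb R_+^d$ put
$$\|u\|_{C^\beta}=\max_{|\alpha|\le\ell}\|\partial^\alpha u\|_\infty+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{\beta-\ell}} .$$
The whole boundary of the orthant contributes to small values of $Y$, so we use a global class with polynomial tails. Fix any $w>1$, and let
$$\omega_1(t)=(w-1)(1+t)^{-w},\qquad \omega(x)=\prod_j\omega_1(x_j),\qquad \|f\|_\beta=\|f/\omega\|_{C^\beta}.$$

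**Definition 1.** For $A>1$, $\mathscr H(A,\beta)$ is the set of probability densities $f$ on $\mathbb R_+^d$ with $\|f\|_\beta\le A$.

Constants $c,C$ may depend on $A,\beta,w,d$ and the error distributions.

**Identifiability.** The value $f_X(x_0)$ is *identifiable* if any two densities in $\mathscr H(A,\beta)$ that give the same law of $Y$ agree at $x_0$.

**Lemma 2.** If $x_0\in\mathbb R_+^d\setminus\{0\}$, then $f_X(x_0)$ is not identifiable, for any $\beta$.

## 3. Identifiability at zero

Consider the finite set
$$\mathcal Z=\{\rho\in\mathcal I_1\times\dots\times\mathcal I_d:\ \rho_1+\dots+\rho_d=0\}.$$
Let $k(\rho)=\sum_jk_j(\rho_j)$ and $k_*=\max_{\mathcal Z}k(\rho)$, with $k_*=-1$ if $\mathcal Z$ is empty. By (2.2), the term with exponent zero in the expansion of $\Psi e_s$ is a polynomial in $\ln(1/h)$ of degree at most $k_*$. If $\mathcal Z\neq\emptyset$, its coefficient of degree $k_*$ is
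$$\varkappa(s)=\sum_{\rho\in\mathcal Z:\ k(\rho)=k_*}c_\rho\, s_1^{\rho_1}\cdots s_d^{\rho_d}, \tag{3.1}$$
where $c_\rho\ne0$ is the product of the leading coefficients of the $Q_{j,\rho_j}$. Since $e_s(0)=1$, this coefficient can represent the value at the origin only if it does not depend on $s$. This suggests the following non–resonance condition.

**[A2]** The vector $0$ belongs to $\mathcal Z$, and $k(\rho)<k(0)$ for every other $\rho\in\mathcal Z$.

Under [A2], $\varkappa(s)$ is a nonzero constant $\varkappa$. If the expansions contain no logarithms, [A2] says that $\mathcal Z=\{0\}$.

**Theorem 1.** If [A2] holds and $\beta>P$, then $f_X(0)$ is identifiable. It is not identifiable in each of the following cases:

(i) [A2] fails;

(ii) $\beta<P$;

(iii) $\beta=P\notin\mathbb N$, $k_*=0$ and $\widetilde g_1(-P)\ne0$.

The criterion is complete for $\beta\ne P$. The cases with $\beta=P$ not covered by (i) or (iii) are left open. They do not occur in the examples below.

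**Example 1 (errors with $p_j=0$).** If all $p_j$ vanish, then all exponents are nonnegative, $\mathcal Z=\{0\}$ and $P=0$. Hence $f_X(0)$ is identifiable for every $\beta$. This includes uniform, exponential and half–normal errors.

In the remaining examples the errors have a common density $g$, and $0<p<1$.

**Example 2 (gamma distribution).** Let $g(x)=x^{-p}e^{-x}/\Gamma(1-p)$. Then $\widetilde g(z)=\Gamma(z-p)/\Gamma(1-p)$ has no zeros, $\mathcal I_j=\mathbb N_0\cup(\mathbb N_0-p)$, and there are no logarithms. Thus $f_X(0)$ is identifiable if and only if
$$\beta>(d-1)p\quad\text{and none of } p,2p,\dots,dp \text{ is an integer.}$$
In particular, it is never identifiable under $\chi_1^2$ errors, which correspond to $p=1/2$ up to scale.

For $d=2$ and $\chi^2_1$ errors the effect can be seen directly. On the unit square take the densities
$$f_0(x)=1,\qquad f_1(x)=\tfrac34\big[6(x_1-x_2)^2+x_1(1-x_1)+x_2(1-x_2)\big].$$
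The ratio $Y/(\eta_1+\eta_2)$ is independent of $\eta_1+\eta_2$. For symmetric $f_X$ its density at $t$ is
$$\frac2\pi\iint_{x_1<t<x_2}\frac{f_X(x)\,dx}{\sqrt{(t-x_1)(x_2-t)}} .$$
Evaluating the beta integrals gives $\frac8\pi\sqrt{t(1-t)}$ for both $f_0$ and $f_1$. So the laws of $Y$ coincide, while $f_0(0)=1$ and $f_1(0)=0$. These two densities jump at the outer edges of the square; Theorem 1 provides pairs of any prescribed smoothness.

**Example 3 (beta distributions).** Let $g(x)=(1-p)x^{-p}$ on $(0,1)$. Then $\widetilde g(z)=(1-p)/(z-p)$ and $\mathcal I_j=\{-p\}\cup\mathbb N_0$. The criterion of Example 2 holds with $dp$ removed from the list. For $d=2$ there is therefore no arithmetic obstruction.

If instead $g(x)\propto x^{-p}(1-x)^{p-1}$, then $\widetilde g(z)=\Gamma(z-p)/[\Gamma(1-p)\Gamma(z)]$ vanishes at zero. Hence $0\notin\mathcal I_j$, and $f_X(0)$ is not identifiable for any $p$, $d$ or $\beta$.

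## 4. Estimation at zero

In this section [A2] holds and $\beta>P$.

### 4.1. Kernel construction and estimator

By Lemma 1(i), $\Lambda_j(x)$ equals, up to $O(x^{-\beta-2})$ as $x\to\infty$, a finite sum of powers $x^{-\lambda}$ multiplied by polynomials in $\ln x$. Denote the degrees of these polynomials by $n_{j,\lambda}$, and define
$$\pi_j(\zeta)=\prod_\lambda(\zeta-2^{1-\lambda})^{n_{j,\lambda}+1}\prod_{i=0}^\ell(\zeta-2^{-i}).$$
List, with multiplicities, all products $\xi=\zeta_1\cdots\zeta_d$ in which $\zeta_j$ is a root of $\pi_j$. Put
$$\Pi(\zeta)=\frac{(\zeta-1)^{k_*}}{\varkappa\,k_*!\,(\ln2)^{k_*}}\prod_{\xi\ne1}\frac{\zeta-\xi}{1-\xi}=:\sum_m\gamma_m\zeta^m .$$
The kernel and the estimator are
$$L_h(y)=\sum_m\gamma_m(2^m/h)^de^{-2^my/h},\qquad \hat f_h(0)=\frac1n\sum_{i=1}^nL_h(Y_i).$$
With the notation $\tau F(h)=F(h/2)$, we have $\mathbb E_{f_X}\hat f_h(0)=\Pi(\tau)\Psi f_X(h)$.

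### 4.2. Bounds on the risk

Define
$$h_n=\Big[\frac{(\ln n)^{r_1-R}}n\Big]^{1/(2\beta+d+p_1-P)},\qquad \phi_n=h_n^{\beta-P}(\ln n)^R .$$

**Theorem 2.** Let [A2] hold and $\beta>P$. Let $h_*$ be the integer power of $2$ in $(h_n/2,h_n]$. Then for all large $n$
$$\mathcal R_n[\hat f_{h_*};\mathscr H(A,\beta)]\le C\phi_n .$$

**Theorem 3.** Under the same assumptions,
$$\liminf_{n\to\infty}\ \phi_n^{-1}\,\mathcal R_n^*[\mathscr H(A,\beta)]>0 .$$

**Remark 1.**

(i) Setting $d=1$ and $P=R=0$ in $\phi_n$ gives (1.2). If $\mathbb E\eta_j^{-1}<\infty$ for all $j$, then $\phi_n=n^{-\beta/(2\beta+d)}$, the rate for direct observation of the vector $X$.

(ii) For uniform, exponential or half–normal errors,
$$\phi_n=(\ln n)^{d-1}\big[(\ln n)^{2-d}/n\big]^{\beta/(2\beta+d)} .$$
So one noisy scalar is as useful as the whole vector, up to a logarithmic factor. In the identifiable cases of Examples 2 and 3,
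$$\phi_n=n^{-(\beta-(d-1)p)/(2\beta+d-(d-2)p)} .$$

(iii) A resonance also affects nearby error laws. In Example 2 let $p_0$ be a fraction with denominator at most $d$, and take the two densities that Theorem 1(i) provides for $p_0$. The gamma laws with parameters $p$ and $p_0$ are at Hellinger distance $O(|p-p_0|)$. By the triangle inequality, so are the two laws of $Y$ under $p$. Hence, for $p$ near $p_0$, the minimax risk stays above a constant independent of $p$ as long as $n\le|p-p_0|^{-2}$.

## 5. Proofs of main results

### 5.1. Notation and elementary facts

For integers $k\ge0$ let $|f|_k=\max_{|\alpha|\le k}\|\partial^\alpha f/\omega\|_\infty$. This norm is equivalent to $\max_{|\alpha|\le k}\|\partial^\alpha(f/\omega)\|_\infty$. Treating increments shorter and longer than $t\in(0,1]$ separately gives
$$|f|_k\le at^{-k}\ \text{ for all }k\le\ell+1\quad\Longrightarrow\quad\|f\|_\beta\le Cat^{-\beta}. \tag{5.1}$$

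For functions of any number of variables, put
$$Df=x\cdot\nabla f,\qquad (f\star u)(x)=\int_0^\infty f(x/t)\,u(t)\,\frac{dt}t .$$
Let $N=\ell+1+wd$. Since $|f(\cdot/t)|_k\le\max(t^{-k},t^{wd})|f|_k$,
$$|u(t)|\le a\min(t,1/t)^N\quad\Longrightarrow\quad|f\star u|_k\le Ca|f|_k,\qquad k\le\ell+1. \tag{5.2}$$
The operator $\Psi$ commutes with dilations. For $|f|_0<\infty$ and $u$ as in (5.2),
$$\Psi(f\star u)=\Psi f\star u,\qquad(f\star u)(0)=f(0)\widetilde u(0),\qquad\int f=\lim_{h\to\infty}h^d\Psi f(h). \tag{5.3}$$
If also $|Df|_0<\infty$, then $\Psi Df=D\Psi f$. Note that $Df(0)=0$. The same facts hold for the analogous operators $\Psi_1$ in the variable $x_1$ and $\Psi'$ in the variables $x'=(x_2,\dots,x_d)$.

Let $\mathcal F_M$ be the set of smooth $u$ on $(0,\infty)$ with $D^ku(h)=O(\min(h,1/h)^{M'})$ for all $k\ge0$ and $M'<M$. In the variable $\ln h$, the operation $\star$ is ordinary convolution and $D$ is differentiation. Hence $\mathcal F_M$ is a commutative algebra under $\star$. Multiplication by $\ln h$ preserves it and obeys the Leibniz rule. We also have $D(f\star u)=Df\star u=f\star Du$ and $\widetilde{Du}(z)=-z\widetilde u(z)$.

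If $u\in\mathcal F_M$ and $\widetilde u(0)=0$, then $h\mapsto\int_0^hu(t)\,dt/t$ lies in $\mathcal F_M$. Since $\widetilde u$ is analytic, every nonzero $u\in\mathcal F_M$ can therefore be written as
$$u=c\,D^\nu u_0,\qquad c\ne0,\quad u_0\in\mathcal F_M,\quad\widetilde u_0(0)=1, \tag{5.4}$$
where $\nu$ is the order of vanishing of $\widetilde u$ at zero.

The operator $(D-\rho)^{k+1}$ annihilates $h^\rho\ln^kh$. So polynomials in $D$ can remove any finite number of terms from the expansions in Lemma 1(ii). We fix two such polynomials.

First, choose $q_0\neq0$ with $q_0(0)=0$ and with all other roots in $\mathcal I_1\cup(-\mathbb N)$, such that
$$B:=q_0(D)S_1\in\mathcal F_{4N}.$$
Put $\psi=q_0(D)e^{-x_1}$. Then $\psi(0)=0$ and $\Psi_1\psi=B$. Also $B\ne0$, because $\widetilde B(z)=q_0(-z)\widetilde S_1(z)$.

Second, by (2.2) there is a polynomial $q_1$, independent of $s$, with $q_1(0)=1$, such that $q_1(D)$ removes all terms of both expansions of $\Psi e_s$ with nonzero exponent at most $4N$. Put $q(z)=z^{k_*+1}q_1(z)$. Then
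$$H_s:=q(D)\Psi e_s\in\mathcal F_{4N}.$$
Let $\mu_1=q_1(D)e_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Note that $\mu_1(0)=1$.

Call $\mu$ *invisible* if $\|\mu\|_\beta<\infty$ and $\Psi\mu\equiv0$. Such a function has integral zero by (5.3). For small $\epsilon$, both $\omega$ and $\omega+\epsilon\mu$ then lie in $\mathscr H(A,\beta)$ and give the same law of $Y$. To disprove identifiability at $x_0$, it thus suffices to find an invisible $\mu$ with $\mu(x_0)\ne0$.

The Mellin transform of $F_s=\Psi e_s$ converges for $p_1+P<\operatorname{Re}z<d$, and there $\widetilde H_s(z)=q(-z)\widetilde F_s(z)$. Hence $F_s\star H_{s'}=F_{s'}\star H_s$. By (5.2) and (5.3),
$$\mu_{s,s'}:=e_s\star H_{s'}-e_{s'}\star H_s\quad\text{is invisible.} \tag{5.5}$$

### 5.2. Proof of Theorem 1

The positive statement follows from Theorem 2. We prove the negative ones.

**1°.** Suppose that [A2] fails and $\mathcal Z\ne\emptyset$. Then (3.1) contains a term with $\rho\ne0$. Distinct monomials are linearly independent, so $\varkappa(s)\ne\varkappa(s')$ for some $s,s'$.

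The function $D^{k_*}q_1(D)F_s$ tends to $(-1)^{k_*}k_*!\,\varkappa(s)$ at zero and to $0$ at infinity. Applying $D$ to it gives $H_s$. Therefore $\widetilde H_s(0)=(-1)^{k_*+1}k_*!\,\varkappa(s)$, and
$$\mu_{s,s'}(0)=\widetilde H_{s'}(0)-\widetilde H_s(0)\ne0 .$$

**2°.** Suppose that $\mathcal Z=\emptyset$. Then $\Psi\mu_1=H_{\mathbf 1}\in\mathcal F_{4N}$. Let $W=S_2\cdots S_d$. The function
$$t\mapsto\int_0^\infty B(h/t)W(h)\,\frac{dh}h$$
has Mellin transform $\widetilde B(-z)\widetilde W(z)\not\equiv0$ in the strip $P<\operatorname{Re}z<d-1$. Fix $t$ at which this function is nonzero, and put $\mu_0(x)=\psi(x_1/t)e^{-x_2-\dots-x_d}$.

Then $\mu_0(0)=0$, $\Psi\mu_0=B(\cdot/t)W\in\mathcal F_{3N}$ and $\widetilde{\Psi\mu_0}(0)\ne0$. By (5.3), the function $\mu_1\star\Psi\mu_0-\mu_0\star\Psi\mu_1$ is invisible and does not vanish at zero. This completes case (i), and from now on we assume [A2].

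**3°.** The next lemma is the key to the remaining cases and to Theorem 3. Put $\theta(t)=t^P\ln^{-R}(e/t)$.

**Lemma 3.** Let [A2] hold. There exist an integer $J\ge1$ and functions $\varphi$ and $\alpha_t$, $0<t\le1$, on $\mathbb R_+^d$ with the following properties:

(a) $\varphi(0)=1$, $\int\varphi=0$, and $|D^i\varphi|_{\ell+1}<\infty$ for all $i\ge0$;

(b) $\alpha_t(0)=0$ and $\Psi\alpha_t(h)=(\Psi D^J\varphi)(h/t)$ for all $h>0$;

(c) $\alpha_t(x)$ is continuous in $(t,x)$, and $|\alpha_t|_k\le C\theta(t)t^{-k}$ for $k\le\ell+1$.

If $k_*=0$ and $\widetilde B(-P)\ne0$, one can take $J=1$.

Thus $\alpha_t$ has the same effect on $Y$ as $(D^J\varphi)(\cdot/t)$, but its norm bounds gain the factor $\theta(t)$.

Since $D^i\Psi\varphi(h)=O(h^{-d})$ for all $i$, repeated integration by parts gives
$$\Psi\varphi(h)=\frac{(-1)^J}{(J-1)!}\int_0^1\ln^{J-1}(1/t)\,(\Psi D^J\varphi)(h/t)\,\frac{dt}t .$$
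In cases (ii) and (iii) we have $P>0$, so we may define
$$\mu=\varphi-\frac{(-1)^J}{(J-1)!}\int_0^1\ln^{J-1}(1/t)\,\alpha_t\,\frac{dt}t .$$
By (a) and (b), $\mu(0)=1$ and $\Psi\mu\equiv0$. By (c) and (5.1),
$$\|\alpha_t\|_\beta\le Ct^{P-\beta}\ln^{-R}(e/t). \tag{5.6}$$
Hence $\|\mu\|_\beta<\infty$ when $\beta<P$, which proves case (ii).

**4°.** In case (iii), [A2] gives $\mathcal Z=\{0\}$. Then $P\notin\mathcal I_1$, for otherwise $(P,-p_2,\dots,-p_d)$ would lie in $\mathcal Z$. Therefore $\widetilde B(-P)=q_0(P)\widetilde S_1(-P)\ne0$, and we take $J=1$.

Now $\ell<P<\ell+1$. By (c), the derivatives of $\int_0^1(\alpha_t/\omega)\,dt/t$ up to order $\ell$ are bounded. The increments of those of order $\ell$ are at most
$$C\int_0^1\min\{t^{P-\ell},\,|x-y|\,t^{P-\ell-1}\}\,\frac{dt}t\le C|x-y|^{P-\ell}.$$
So the function $\mu$ of step 3° is invisible for $\beta=P$ as well. ∎

### 5.3. Proof of Theorem 2

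Put
$$b(h)=h^{\beta-P}\ln^R(e/h),\qquad v(h)=h^{-d}S_1(h)\cdots S_d(h).$$
By (2.1) and the definition of $h_n$,
$$b(h)\asymp\sqrt{v(h)/n}\asymp\phi_n\qquad\text{for }h\in[h_n/2,h_n]. \tag{5.7}$$

**1°.** Both $\omega_1$ and $\Lambda_j$ are decreasing. Splitting the half-line into intervals of length $1/h$ gives
$$\int_0^\infty\omega_1(hx)\Lambda_j(x)\,dx\le\sum_{i\ge0}\omega_1(i)\int_0^{1/h}\Lambda_j(x)\,dx\le CS_j(h). \tag{5.8}$$
Since $L_h^2(y)\le Ch^{-2d}e^{-y/h}$ and $f_X\le A\omega$, it follows that
$$\operatorname{var}\hat f_h(0)\le Cn^{-1}h^{-d}\,\Psi f_X(h)\le Cv(h)/n .$$

**2°.** The bias is controlled by the following lemma.

**Lemma 4.** Let [A2] hold and $\beta>P$. If $\|f\|_\beta<\infty$ and $h=2^{-i}$ with $i\in\mathbb N_0$, then
$$|\Pi(\tau)\Psi f(h)-f(0)|\le C\|f\|_\beta\,b(h).$$

The two bounds and (5.7) prove the theorem. ∎

### 5.4. Proof of Theorem 3

**1°.** Let $h\le1$, and take $\varphi$, $J$ and $\alpha_t$ from Lemma 3. Taylor's formula for $\sigma\mapsto\varphi(e^\sigma x)$ reads
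$$\varphi(x/h)=\sum_{i<J}\frac{\ln^i(1/h)}{i!}D^i\varphi(x)+\int_h^1\frac{\ln^{J-1}(t/h)}{(J-1)!}\,(D^J\varphi)(x/t)\,\frac{dt}t .$$
Define $\varphi_h(x)$ by the right hand side with $(D^J\varphi)(x/t)$ replaced by $\alpha_t(x)$. By Lemma 3 and (5.3),
$$\varphi_h(0)=1,\qquad\Psi\varphi_h=\Psi[\varphi(\cdot/h)],\qquad\int\varphi_h=0. \tag{5.9}$$
We use (5.6), the inequality $\ln(e/h)\le\ln(e/t)\ln(et/h)$ for $h\le t\le1$, and the substitution $t=hy$. Since $\beta>P$,
$$\|\varphi_h\|_\beta\le C\ln^J(e/h)+\frac C{b(h)}\int_1^\infty y^{P-\beta}\ln^{J-1+R}(ey)\,\frac{dy}y\le\frac C{b(h)} .$$
For a small constant $c_0>0$, the functions
$$f^{(0)}=\omega,\qquad f^{(1)}=\omega+c_0\,b(h)\,\varphi_h$$
therefore belong to $\mathscr H(A,\beta)$. Their values at zero differ by $c_0b(h)$.

**2°.** Let $m_j(y)=\mathbb E[\eta_j^{-1}\omega_1(y/\eta_j)]$. Under $f^{(0)}$ the density of $Y$ is the additive convolution $f_Y^{(0)}=m_1*\dots*m_d$.

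By (5.9) and uniqueness of Laplace transforms, we may replace $\varphi_h$ by $\varphi(\cdot/h)$ when computing $f_Y^{(1)}$. Since $|\varphi|\le C\omega$,
$$|f_Y^{(1)}-f_Y^{(0)}|\le Cb(h)\;m_1(\cdot/h)*\dots*m_d(\cdot/h).$$
The Cauchy–Schwarz inequality, applied inside the convolution integral, gives
$$\chi^2(f_Y^{(1)},f_Y^{(0)})\le Cb^2(h)\prod_{j=1}^d\int_0^\infty\frac{m_j^2(y/h)}{m_j(y)}\,dy. \tag{5.10}$$

**3°.** Fix $j$ and drop it from the notation. With $\xi=\eta/(\eta+y)\in(0,1)$,
$$m(y)=(w-1)\,\mathbb E\big[\xi^{w-1}/(\eta+y)\big].$$
Hence $m(y)\le C\min\{S(y),y^{-w}\}$.

Next, $\mathbb E[\xi/(\eta+y)]=S(y)+DS(y)$. The ratio of this quantity to $S(y)$ is positive, continuous, and tends to $1-p>0$ as $y\to0$. It is therefore bounded below on $(0,1]$. Now use $\xi^{w-1}\ge\xi^w$ and Jensen's inequality for the probability measure with weight proportional to $1/(\eta+y)$. This gives $m(y)\ge cS(y)$ for $y\le1$.

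By (2.1), it follows that $m(hy)\ge cy^{-p}S(h)$ for $y\le1$. For $y\ge1$, the inequality $\omega_1(yt)\ge y^{-w}\omega_1(t)$ gives $m(hy)\ge y^{-w}m(h)\ge cy^{-w}S(h)$. Each integral in (5.10) is thus
$$h\int_0^\infty\frac{m^2(y)}{m(hy)}\,dy\le\frac{Ch}{S(h)}\Big[\int_0^1y^{-p}\ln^{2r}(e/y)\,dy+\int_1^\infty y^{-w}dy\Big]\le\frac{Ch}{S(h)} .$$

**4°.** We have shown that $\chi^2(f_Y^{(1)},f_Y^{(0)})\le Cb^2(h)/v(h)$. For $h=h_n$ this is at most $C/n$ by (5.7), so the $\chi^2$–divergence between the laws of the two samples is bounded. The two–point method [11, Theorem 2.2] gives $\mathcal R_n^*[\mathscr H(A,\beta)]\ge cb(h_n)\asymp\phi_n$. ∎

## 6. Proofs of auxiliary results

### 6.1. Proof of Lemma 1

Drop the index $j$, and let $G$ be the distribution function of $\eta$. Its exponents are positive because $G(0+)=0$. The remainder of order $M>0$ in its expansion is bounded by $C(x^M+x^{M+1})$ on the whole half-line. Termwise integration in $\Lambda(1/h)=\int_0^\infty e^{-x}G(hx)\,dx$ proves (i).

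For some $\epsilon\in(0,1)$ and all $\operatorname{Re}z>1-\epsilon$,
$$\widetilde g(z)=\mathbb E[\eta^{z-1};\eta>1]+G(1)-(z-1)\int_0^1x^{z-2}G(x)\,dx .$$
The first term is entire and bounded in vertical strips. Inserting the expansion of $G$ continues the last term meromorphically. The poles are real and smaller than $1$. Each vertical strip contains finitely many of them, and in it $\widetilde g(z)=O(|z|)$ as $|\operatorname{Im}z|\to\infty$.

For $1-\epsilon<\operatorname{Re}z<1$, Fubini's theorem gives $\widetilde S(z)=\pi\widetilde g(z)/\sin\pi z$. This function decays exponentially in vertical strips. Hence, for $1-\epsilon<\sigma<1$,
$$D^kS(h)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}(-z)^kh^{-z}\widetilde S(z)\,dz .$$
Moving the contour to the left gives the expansion at zero, with the stated relation to the poles. Moving it to the right gives the expansion at infinity, in the powers $h^{-1},h^{-2},\dots$. Finally, $S$ is positive and decreasing, so $\min\mathcal I\le0$. ∎

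### 6.2. Proof of Lemma 2

Since $d\ge2$, there are $s,s'\in(0,\infty)^d$ with $\langle s,x_0\rangle=\langle s',x_0\rangle=1$ and $\prod s_j\ne\prod s_j'$. Then $F_s\ne F_{s'}$, because $h^dF_s(h)\to1/\prod s_j$ as $h\to\infty$. Comparing Mellin transforms shows that $H_s\ne H_{s'}$.

On the ray through $x_0$, the invisible function (5.5) equals
$$\mu_{s,s'}(ax_0)=\int_0^\infty e^{-a/t}\,[H_{s'}(t)-H_s(t)]\,\frac{dt}t .$$
By uniqueness of Laplace transforms this is nonzero for some $a>0$. The function $\mu_{s,s'}(a\,\cdot)$ is invisible and does not vanish at $x_0$. ∎

### 6.3. Proof of Lemma 3

**1°. Functions of $x_1$.** Let $U=B\star\dots\star B$ with $R+2$ factors. Then $0\ne U\in\mathcal F_{4N}$. For $i\le R$, expand $(\ln h)^iU$ by the Leibniz rule. Every term retains an unchanged factor $B$, so $(\ln h)^iU=B\star u_i$ with $u_i\in\mathcal F_{4N}$. The functions $\psi_i=\psi\star u_i$ satisfy
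$$\psi_i(0)=0,\qquad|\psi_i|_{\ell+1}<\infty,\qquad\Psi_1\psi_i(h)=(\ln h)^iU(h).$$

**2°. Functions of $x'$.** The function $\Psi'[e^{-x_2-\dots-x_d}]=S_2\cdots S_d$ has leading term $h^{-P}Q(\ln(1/h))$ at zero, with $\deg Q=R$. Remove all other terms with exponent at most $N$ by applying factors $D-\rho$, $\rho\ne-P$. These factors preserve the degree of the leading polynomial.

The operator $D+P$ acts on that polynomial as minus differentiation. Polynomials in $D+P$ therefore turn it into any prescribed polynomial of degree at most $R$. We obtain functions $\chi_0,\dots,\chi_R$, each a polynomial times $e^{-x_2-\dots-x_d}$, with
$$\Psi'\chi_i(h)=h^{-P}\ln^i(e/h)+\delta_i(h),\qquad|\delta_i(h)|\le Ch^N .$$
The bound on $\delta_i$ holds for $h\le1$ by construction. It holds for $h\ge1$ because $\Psi'\chi_i$ is bounded there.

**3°. An approximate solution.** For $0<t\le1$ put
$$a_t(x)=\theta(t)\sum_{i=0}^R\binom Ri\psi_{R-i}(x_1/t)\,\chi_i(x').$$
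Then $a_t(0)=0$ and $|a_t|_k\le C\theta(t)t^{-k}$ for $k\le\ell+1$. Since $\ln(h/t)+\ln(e/h)=\ln(e/t)$, the binomial theorem gives
$$\Psi a_t(h)=V(h/t)+\varepsilon_t(h),\qquad V(h):=h^{-P}U(h)\in\mathcal F_{3N},$$
where
$$\varepsilon_t(h)=\theta(t)\,U(h/t)\sum_{i=0}^R\binom Ri\ln^{R-i}(h/t)\,\delta_i(h).$$
Because $U\in\mathcal F_{4N}$ and $t\le1$,
$$|\varepsilon_t(h)|\le C\theta(t)\min\{1,(t/h)^{2N}\}\,h^N\le C\theta(t)\min(h,1/h)^N. \tag{6.1}$$

**4°. Removal of the error.** By (5.4), $V=c_1D^\nu V_0$ with $c_1\ne0$, $V_0\in\mathcal F_{3N}$ and $\widetilde V_0(0)=1$. Let $\mu_2=D^{k_*+1}\mu_1$, so that $\mu_2(0)=0$ and $\Psi\mu_2=H_{\mathbf 1}$. Define
$$J=k_*+1+\nu,\qquad\varphi=\mu_1\star V_0,\qquad\alpha_t=c_1^{-1}\big(a_t\star H_{\mathbf 1}-\mu_2\star\varepsilon_t\big).$$

We have $\varphi(0)=1$, and (5.2) applies to $D^i\varphi=D^i\mu_1\star V_0$. By (5.3), $\int\mu_2=0$. Since $\int Df=-d\int f$, it follows that $\int\mu_1=0$ and hence $\int\varphi=0$. This proves (a).

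Next, $\alpha_t(0)=0$ and $D^J\varphi=c_1^{-1}\mu_2\star V$. By (5.3) and commutativity,
$$c_1\Psi\alpha_t=[V(\cdot/t)+\varepsilon_t]\star H_{\mathbf 1}-H_{\mathbf 1}\star\varepsilon_t=(H_{\mathbf 1}\star V)(\cdot/t)=c_1(\Psi D^J\varphi)(\cdot/t).$$
This proves (b). The bound in (c) follows from (5.2) and (6.1), and continuity from dominated convergence.

Finally, $\widetilde V(0)=\widetilde B(-P)^{R+2}$. So $\nu=0$ if $\widetilde B(-P)\ne0$, and then $J=1$ if $k_*=0$. ∎

### 6.4. Proof of Lemma 4

**1°.** Allow a separate bandwidth in each coordinate:
$$\Psi f(h_1,\dots,h_d)=\int f(h_1x_1,\dots,h_dx_d)\prod_j\Lambda_j(x_j)\,dx .$$
Let $\tau_j$ be the operator that halves $h_j$, so that $\tau=\tau_1\cdots\tau_d$ on the diagonal. Applying $\tau_j$ amounts to replacing $\Lambda_j$ by $\Theta\Lambda_j$, where $\Theta u(x)=2u(2x)$. Thus $\pi_j(\tau_j)$ replaces $\Lambda_j$ by $K_j=\pi_j(\Theta)\Lambda_j$.

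The operator $(\Theta-2^{1-\lambda})^{k+1}$ annihilates $x^{-\lambda}\ln^kx$. Hence the first product in $\pi_j$ turns $\Lambda_j$ into a function that is $O((1+x)^{-\beta-2})$. Since $\int x^i\Theta u=2^{-i}\int x^iu$, the second product makes the moments of orders $0,\dots,\ell$ vanish.

The Taylor remainder of order $\ell$ of $f$ in the variable $x_j$ at $x_j=0$ is at most $C\|f\|_\beta\,x_j^\beta\prod_{i\ne j}\omega_1(x_i)$. Integrating first in $x_j$ and then using (5.8), we get
$$|\pi_j(\tau_j)\Psi f(h_1,\dots,h_d)|\le C\|f\|_\beta\,h_j^\beta\prod_{i\ne j}S_i(h_i). \tag{6.2}$$

**2°.** We now use the standard argument showing that products of linearly recurrent sequences are linearly recurrent. Let $\Pi_0(\zeta)=\prod_\xi(\zeta-\xi)$, over the full list of Section 4.1. This is the characteristic polynomial of multiplication by $\tau_1\cdots\tau_d$ on the finite–dimensional algebra $\bigotimes_j\mathbb R[\tau_j]/(\pi_j)$. By the Cayley–Hamilton theorem, $\Pi_0(\tau_1\cdots\tau_d)$ lies in the ideal generated by $\pi_1(\tau_1),\dots,\pi_d(\tau_d)$.

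Therefore $\Pi_0(\tau)\Psi f(h)$ is a fixed finite linear combination of expressions of the type (6.2), with all $h_i\in[ch,h]$. By our numbering, $S_1\le CS_j$ on $(0,1]$. Hence
$$|\Pi_0(\tau)\Psi f(h)|\le C\|f\|_\beta\,b(h),\qquad h\le1 .$$

**3°.** Put $y_i=\Pi(\tau)\Psi f(2^{-i})$ and $\Delta y_i=y_{i+1}-y_i$. For some $M\ge1$, the polynomial $(\zeta-1)^M\Pi(\zeta)$ is divisible by $\Pi_0$. Thus $|\Delta^My_i|\le C\|f\|_\beta\,b(2^{-i})$.

Since $\beta>P$, we have $\sum_{l\ge i}b(2^{-l})\le Cb(2^{-i})$. The map $(z_i)\mapsto(-\sum_{l\ge i}z_l)$ is a right inverse of $\Delta$. Applying it $M$ times to $\Delta^My$ gives a sequence of order $\|f\|_\beta\,b(2^{-i})$ with the same $M$th differences as $y$. So there is a polynomial $T_f$ with
$$|y_i-T_f(i)|\le C\|f\|_\beta\,b(2^{-i}). \tag{6.3}$$
It is the only polynomial for which $y_i-T_f(i)\to0$. For each $i$, the functional $f\mapsto T_f(i)$ is linear, and it is bounded in $\|\cdot\|_\beta$ by (6.3). It remains to show that $T_f\equiv f(0)$.

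**4°.** Let $f=e_s$. By [A2], the term with exponent zero in $\Psi e_s$ is a polynomial in $\ln(1/h)$ of degree $k_*$ with leading coefficient $\varkappa$. The operator $\tau$ shifts $\ln(1/h)$ by $\ln2$, so $\Pi(\tau)$ maps this term to the constant $1$.

No term with a negative exponent survives in $\Pi(\tau)\Psi e_s$, since otherwise $y_i$ would grow exponentially, contrary to (6.3). Hence $y_i\to1$, and $T_{e_s}\equiv1=e_s(0)$.

**5°.** Choose $\max(P,\ell)<\beta'<\beta$ and $1<w'<w$. Steps 1°–3° hold, with the same $\Pi$, for the weaker norm defined by $(\beta',w')$. So $f\mapsto T_f(i)-f(0)$ is continuous in that norm. It suffices to approximate any $f$ with $\|f\|_\beta<\infty$, in the weaker norm, by linear combinations of the $e_s$.

The ratio of the two weights is a multiple of $\prod_j(1+x_j)^{w'-w}$, which vanishes at infinity with all its derivatives. Smooth cut–offs therefore reduce the problem to compactly supported $f$. Since $\beta'<\beta$, one–sided mollification reduces it further to smooth compactly supported $f$.

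Such a function has the form $e^{-x_1-\dots-x_d}F(e^{-x_1},\dots,e^{-x_d})$ with $F\in C^\infty([0,1]^d)$. Approximate $F$ by polynomials, uniformly together with its derivatives up to order $\ell+1$. This gives linear combinations of the $e_s$, $s\in\mathbb N^d$, that converge to $f$ in $|\cdot|_{\ell+1}$. Thus $T_f\equiv f(0)$, and (6.3) proves the lemma. ∎

## References

[1] D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020), 36–67.

[2] R. Beran, A. Feuerverger and P. Hall. On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Statist.* 24 (1996).

[3] S. Brenner Miguel. Anisotropic spectral cut-off estimation under multiplicative measurement errors. *J. Multivariate Anal.* 190 (2022).

[4] S. Brenner Miguel, F. Comte and J. Johannes. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15 (2021).

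[5] S. Brenner Miguel, F. Comte and J. Johannes. Linear functional estimation under multiplicative measurement errors. *Bernoulli* 29 (2023).

[6] J. Johannes and M. Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516 (2026).

[7] O. Linton and Y.-J. Whang. Nonparametric estimation with aggregated data. *Econometric Theory* 18 (2002).

[8] A. Meister. Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.* 77 (2007).

[9] V. M. Panaretos. On random tomography with unobservable projection angles. *Ann. Statist.* 37 (2009).

[10] W. R. Schucany and J. P. Sommers. Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72 (1977).

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] R. Wong. *Asymptotic Approximations of Integrals*. SIAM, 2001.

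[13] G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43 (1995).
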